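# Weighted Counting of DAGs and Markov Equivalence Classes: Faster Algorithms and a Conditionally Tight Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian causal discovery rests on a weighted sum, taken either over all directed acyclic graphs (DAGs) on $n$ vertices or over their Markov equivalence classes. The terms of the two sums differ only by the class sizes, which are computable in polynomial time. We give evidence that the sums nevertheless have different exponential complexities. For DAGs with arbitrary modular weights, we compute the sum with $O(2.69^n)$ arithmetic operations, improving a previous bound of $O(2.985^n)$. For classes with score-equivalent weights, inclusion–exclusion takes $O(3^n n^2)$ operations, and we lower the base below 3 for every fixed bound on the indegree. We then prove that, unless the Set Cover Conjecture fails, no single base below 3 works for all indegree bounds. Achieving the base 2.69 for all indegree bounds would yield algorithms with base 1.87 for the permanent and for set cover with sets of bounded size. The faster algorithms use fast matrix multiplication, and the lower bound concerns arbitrary scores given as input.

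## 1 Introduction

Observational data support conclusions about a causal *directed acyclic graph (DAG)* only up to *Markov equivalence*. Talvitie and Koivisto (2019) studied how to explore a single equivalence class $\mathcal E$ and asked whether its size $\mu(\mathcal E)$ can be computed in polynomial time. Wienöbst, Bannach, and Liśkiewicz (2023) showed that it can. With a finite sample, however, the class itself is uncertain, and a Bayesian analysis must average over all classes. If $w(\mathcal E)$ is the marginal likelihood of the class, the normalizing constant is

$$Z_{\rm dag}=\sum_{\mathcal E}\mu(\mathcal E)\,w(\mathcal E)\qquad\text{or}\qquad Z_{\rm class}=\sum_{\mathcal E}w(\mathcal E),$$

depending on whether the prior is uniform over DAGs or over classes. The ratio of the two is a weighted version of the average class size, with which Talvitie and Koivisto close their discussion.

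The first sum has received more attention. Koivisto and Sood (2004) obtained a $2^n n^{O(1)}$ algorithm, at the price of counting each DAG once for each of its topological orders. Tian and He (2009) removed this bias with an $O(3^n n)$ algorithm, which Pensar et al. (2020) applied to causal effects. The best bound we know of is $O(2.985^n)$, due to Koivisto and Röyskö (2020). Averaging over classes was advocated by Madigan et al. (1996), who used Markov chains. Friedman and Koller (2000) note that a uniform prior over classes is arguably more appropriate for causal discovery, while a uniform prior over DAGs is usually chosen for practical reasons. Now that class sizes are easy to compute, is there an inherent computational reason for that choice?

We show that for exact computation there is, unless set cover and the permanent admit much faster algorithms than are known. Section 2 defines the problems. Section 3 puts both sums in a common inclusion–exclusion form, which gives a baseline of $O(3^n n^2)$ operations.[1] Our main results follow.

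- In Section 4 we compute $Z_{\rm dag}$, for any modular weights, with $O(2.69^n)$ operations (Theorem 6). For indegree at most a constant $d$, we compute $Z_{\rm class}$ with $O\big((3-\frac1{250(d+1)})^n\big)$ operations (Theorem 7).
- In Section 5 we prove that if $Z_{\rm class}$ can be computed with base $c$ for every fixed $d$, then the permanent and bounded-size set cover can be solved with any base above $c^{\log_3 2}$ (Theorem 10). Under the Set Cover Conjecture, the best base for $Z_{\rm class}$ therefore tends to exactly 3 as $d$ grows.

Section 6 discusses limitations and open questions.

[1] Upper bounds count arithmetic operations on rational numbers. The lower bound concerns running time. Remark 2 relates the two. The notation $O^*$ hides factors polynomial in $n$ and, for running times, in the input length.

## 2 Preliminaries

### Markov Equivalence Classes

The *skeleton* of a DAG is its underlying undirected graph. An *immorality* is an induced subgraph $x\to v\leftarrow y$, with *center* $v$ and *ends* $x,y$. Two DAGs are Markov equivalent exactly when they have the same skeleton and the same immoralities (Verma and Pearl 1990). A *class on $T$* is an equivalence class of DAGs with vertex set $T$. A *sink* is a vertex without children.

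### Weights and Scores

Let $V$ be a set of $n\ge1$ vertices. Given *local weights* $w_v(P)$ for $v\in V$ and $P\subseteq V\setminus\{v\}$, the (modular) weight of a DAG $\mathcal D$ is $w(\mathcal D)=\prod_v w_v(\mathrm{pa}(v))$, where $\mathrm{pa}(v)$ is the parent set of $v$.

**Definition 1.** A *score* is a function $\psi:2^V\to\mathbb Q$ with $\psi(\emptyset)=1$ whose support is closed under taking subsets. Its local weights are $w_v(P)=\psi(P\cup\{v\})/\psi(P)$, where $0/0=0$. The score has *indegree at most $d$* if it vanishes on all sets of more than $d+1$ vertices. In that case it is given as a list of its nonzero values.

The standard marginal likelihoods for discrete and Gaussian data have this form (Geiger and Heckerman 2002), as do the positive structural Markov priors of Byrne and Dawid (2015).

If $K=\{v_1,\dots,v_j\}$ is nonempty and disjoint from $P$, then

$$\prod_{i=1}^j w_{v_i}\big(P\cup\{v_1,\dots,v_{i-1}\}\big)=\frac{\psi(P\cup K)}{\psi(P)}. \tag{1}$$

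Indeed, the product telescopes if $\psi(P\cup K)\ne0$, and otherwise both sides vanish. Any two Markov equivalent DAGs are connected by reversals of arrows $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ (Chickering 1995). By (1), such a reversal preserves the weight. Hence all members of a class $\mathcal E$ have the same weight $w(\mathcal E)$.

We study two problems.

**DAG-SUM**
*Input:* Arbitrary local weights on $V$.
*Output:* $Z_{\rm dag}=\sum_{\mathcal D}w(\mathcal D)$, over all DAGs on $V$.

**CLASS-SUM**
*Input:* A score on $V$.
*Output:* $Z_{\rm class}=\sum_{\mathcal E}w(\mathcal E)$, over all classes on $V$.

### Algorithmic Tools

We use four known facts.

**(F1)** For functions $f,g$ on the subsets of an $m$-set, all sums $\sum_{P\subseteq S}f(P)$ can be computed with $O(m2^m)$ operations, and all values of the *subset convolution* $\sum_{P\subseteq S}f(P)g(S\setminus P)$ with $O(m^22^m)$ operations (Björklund et al. 2007).

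**(F2)** Two $m\times m$ matrices can be multiplied with $O(m^{19/8})$ operations (Le Gall 2014). By cutting into squares of side $\min\{x,y,z\}$, the product of an $x\times z$ and a $z\times y$ matrix thus costs
$$O\big(x^{3/8}yz+xy^{3/8}z+xyz^{3/8}\big).$$

**(F3)** For every $\eta>0$ and $z\le m^{1/6}$, the product of an $m\times z$ and a $z\times m$ matrix costs $O(m^{2+\eta})$ operations (Coppersmith 1982).

**(F4)** If each of $p$ points lies in at least $q$ of $m$ given sets, then the greedy algorithm covers all points with at most $(1+\ln p)\,m/q$ sets (Lovász 1975).

## 3 Dynamic Programming

Robinson (1973) counted DAGs by inclusion–exclusion over sinks, and Steinsky (2003) used a similar argument for classes of size one. To treat all classes, we use the vertices that can serve as sinks, as in the extension algorithm of Dor and Tarsi (1992). Call a vertex *terminal* in a class if it is a sink in some member.

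**Lemma 1.** *Let $U\subseteq T$ and $S=T\setminus U$. The classes $\mathcal E$ on $T$ in which every vertex of $U$ is terminal correspond bijectively to the choices of a class $\mathcal E'$ on $S$, a partition $\pi$ of $U$, and a set $P_K\subseteq S$ for each block $K\in\pi$. Moreover,*
$$w(\mathcal E)=w(\mathcal E')\prod_{K\in\pi}\frac{\psi(P_K\cup K)}{\psi(P_K)}.$$

*Proof.* Given the choices, take a member of $\mathcal E'$ and order each block. Give each $v\in K$ as parents the set $P_K$ and the predecessors of $v$ in $K$. The result is a DAG. Its immoralities are those of $\mathcal E'$, together with $x\to v\leftarrow y$ for $v\in K$ and nonadjacent $x,y\in P_K$. These and the skeleton do not depend on the chosen member or orders, so we obtain a well-defined class. Any vertex of a block can be placed last, and is therefore terminal. The weight formula follows from (1).

The map is injective. The blocks are the components of the skeleton on $U$, the set $P_K$ consists of the neighbors of $K$ in $S$, and $\mathcal E'$ is obtained by restriction to $S$.

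For surjectivity, note two properties of a terminal vertex $v$: (a) it is not an end of any immorality, and (b) any two of its neighbors that are nonadjacent form an immorality with center $v$. Both hold in a member where $v$ is a sink, and hence in every member.

Let $u,v\in U$ be adjacent. If some neighbor $x\ne v$ of $u$ were not adjacent to $v$, then (b) would give the immorality $x\to u\leftarrow v$, contrary to (a). So adjacent vertices of $U$ have the same closed neighborhood. Each component $K$ of the skeleton on $U$ is therefore a clique whose vertices have a common set $P_K$ of neighbors in $S$. These blocks and sets, with the restriction of $\mathcal E$ to $S$, reproduce the skeleton of $\mathcal E$. By (a) and (b), they also reproduce its immoralities. □

We state the resulting recurrence for general inputs, since the lower bound will need it in that form.

**Definition 2.** A *table* on $V$ assigns a number $A_S(K)$ to each pair of disjoint sets $S,K\subseteq V$ with $K\neq\emptyset$. Put
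$$\Phi_S(U)=\sum_{\pi}\prod_{K\in\pi}A_S(K),$$
where $\pi$ runs through the partitions of $U$, so that $\Phi_S(\emptyset)=1$. Let $a(\emptyset)=1$ and, for $T\neq\emptyset$,
$$a(T)=\sum_{\emptyset\ne U\subseteq T}(-1)^{|U|-1}\,a(T\setminus U)\,\Phi_{T\setminus U}(U). \tag{2}$$
The *layered sum* of the table is $\Lambda(A)=a(V)$.

Unrolling (2) gives
$$\Lambda(A)=\sum_{(U_1,\dots,U_\ell)}(-1)^{n-\ell}\prod_{i=1}^{\ell}\Phi_{U_1\cup\dots\cup U_{i-1}}(U_i), \tag{3}$$
where the sum is over the ordered partitions of $V$ into nonempty *layers*.

**Proposition 2.** *We have $Z_{\rm class}=\Lambda(A)$ for the table*
$$A_S(K)=\sum_{P\subseteq S}\frac{\psi(P\cup K)}{\psi(P)}. \tag{4}$$
*We have $Z_{\rm dag}=\Lambda(A)$ for the table with $A_S(\{v\})=\sum_{P\subseteq S}w_v(P)$ and $A_S(K)=0$ for $|K|>1$.*

*Proof.* Let $a(T)$ be the total weight of the classes on $T$. By Lemma 1, the classes in which all of $U$ is terminal have total weight $a(T\setminus U)\Phi_{T\setminus U}(U)$. Sum this over $U\subseteq T$ with sign $(-1)^{|U|}$. If $T\neq\emptyset$, every class has a terminal vertex, so its contributions cancel. This gives (2).

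The second claim is the recurrence of Tian and He (2009). It follows in the same way, because a DAG in which all vertices of $U$ are sinks consists of a DAG on $T\setminus U$ and a parent set in $T\setminus U$ for each $v\in U$. □

**Proposition 3.** CLASS-SUM *can be solved with $O(3^n n^2)$ operations.*

*Proof.* For each $K$, compute (4) for all $S$ by (F1). This costs $O(3^nn)$ in total. For each $S$, list $V\setminus S$ as $v_1,v_2,\dots$ For $U\subseteq\{v_1,\dots,v_{j-1}\}$ we have
$$\Phi_S(U\cup\{v_j\})=\sum_{K\subseteq U}A_S(K\cup\{v_j\})\,\Phi_S(U\setminus K).$$
One subset convolution for each $j$ thus yields $\Phi_S$, at a cost of $O(n^22^{n-|S|})$. Summed over $S$, this is $O(3^nn^2)$. Finally, (2) costs $O(3^n)$. □

The faster algorithms avoid listing all pairs $(S,U)$. They speed up the linear map $L$ defined, for $b:2^V\to\mathbb Q$, by
$$(Lb)(S)=\sum_{U\subseteq V\setminus S}\Phi_S(U)\,b(S\cup U).$$

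**Lemma 4.** *The layered sum can be computed with $n$ applications of $L$ and $O(n2^n)$ further operations.*

*Proof.* Let $b_0$ be 1 at $V$ and 0 elsewhere, and let $b_\ell=b_{\ell-1}-Lb_{\ell-1}$. Then $b_\ell(S)=-\sum_{U\ne\emptyset}\Phi_S(U)b_{\ell-1}(S\cup U)$. By (3), $\Lambda(A)=(-1)^n\sum_{\ell=1}^n b_\ell(\emptyset)$. □

*Remark 1* (A check). For $\psi\equiv1$ and $n=1,2,3,4$, recurrence (2) with table (4) gives $1,2,11,185$, the known numbers of classes (Gillispie and Perlman 2002).

*Remark 2* (Bit complexity). If the local weights are $\beta$-bit integers, all numbers in our algorithms have length polynomial in $n$ and $\beta$. This includes (F2) and (F3), which apply a fixed bilinear identity with rational coefficients recursively to depth $O(n)$. The operation counts then also bound the running time, up to polynomial factors.

## 4 Using Matrix Multiplication

### Summing over DAGs

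For DAG-SUM we have $\Phi_S(U)=\prod_{v\in U}A_S(\{v\})$. Applying $L$ thus means evaluating one multilinear polynomial at $2^n$ points. Reducing such a task to matrix multiplication is an idea of Nüsken and Ziegler (2004), and Koivisto and Röyskö (2020) used matrix multiplication for the present problem.

Our gain comes from computing only the entries that are needed. These are indexed by pairs $S\subseteq T$, and we cover them by large rectangles that contain no other entries. Coverings of this kind were studied by Chistikov et al. (2017).

Let $I$ be a set of size $\nu$. A *rectangle* is a pair $(\mathcal S,\mathcal T)$ of nonempty families of subsets of $I$ such that $S\subseteq T$ for all $S\in\mathcal S$ and $T\in\mathcal T$. Its *sides* are $x=|\mathcal S|$ and $y=|\mathcal T|$.

**Lemma 5.** *In time $O^*(4^\nu)$ one can construct rectangles that cover all pairs $S\subseteq T\subseteq I$ and whose sides satisfy*
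$$\sum xy=O^*(3^\nu),\qquad \sum\big(x^{3/8}y+xy^{3/8}\big)=O^*(2.488^\nu).$$

*Proof.* It suffices to treat the pairs with given sizes $|S|=s$ and $|T\setminus S|=u$, as there are $O(\nu^2)$ choices. Put $i=\lceil u/2\rceil$, $j=\lfloor u/2\rfloor$, and $m=s+i$. Each $m$-set $M\subseteq I$ defines the rectangle of those pairs with $S\subseteq M\subseteq T$. Its sides are $x=\binom mi$ and $y=\binom{\nu-m}{j}$.

Each pair lies in exactly $\binom ui\ge 2^u/(u+1)$ of these rectangles. By (F4), the greedy algorithm selects a cover of
$$R=O^*\left(\binom\nu m\Big/\binom ui\right)$$
rectangles. It runs in time $O^*(4^\nu)$, because there are at most $4^\nu$ incidences $S\subseteq M\subseteq T$.

The number of pairs is $\binom\nu m xy/\binom ui\le3^\nu$. Hence $Rxy=O^*(3^\nu)$.

For the second bound, note that $u\ge i/2+3j/2$. The binomial theorem gives
$$\begin{aligned}
\binom\nu m2^{-u}x^{3/8}y
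&\le\binom\nu m\left(\binom mi2^{-4i/3}\right)^{3/8}\binom{\nu-m}{j}2^{-3j/2}\\
&\le\binom\nu m\big(1+2^{-4/3}\big)^{3m/8}\big(1+2^{-3/2}\big)^{\nu-m}\\
&\le\Big(\big(1+2^{-4/3}\big)^{3/8}+1+2^{-3/2}\Big)^\nu .
\end{aligned}$$
The last base is less than $1.134+1.354=2.488$. The term $xy^{3/8}$ is bounded symmetrically, using $u+\frac12\ge3i/2+j/2$. □

Split $V$ into $I$ and $J$ with $|J|=\lfloor0.413\,n\rfloor$. For $C\subseteq J$, define matrices $X_C$ and $Y_C$ by
$$X_C[S,U]=\Phi_{S\cup C}(U),\qquad Y_C[U,T]=b(T\cup C\cup U),$$
where $S,T\subseteq I$ and $U\subseteq J\setminus C$.

**Algorithm** *DagTransform*: $b\mapsto Lb$

**D1** Construct the rectangles of Lemma 5 on $I$.

**D2** For each $C\subseteq J$ and each rectangle $(\mathcal S,\mathcal T)$, use (F2) to multiply the rows $\mathcal S$ of $X_C$ by the columns $\mathcal T$ of $Y_C$. Store the resulting entries of $X_CY_C$. An entry that is computed more than once is stored once.

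**D3** For each $C\subseteq J$ and $S\subseteq I$, output
$$(Lb)(S\cup C)=\sum_{T:\,S\subseteq T\subseteq I}\Phi_{S\cup C}(T\setminus S)\,(X_CY_C)[S,T].$$

**Theorem 6.** DAG-SUM *can be solved with $O(2.69^n)$ operations.*

*Proof.* By (F1), all values $A_S(\{v\})$ cost $O(n^22^n)$ operations. Any single value of $\Phi$ then costs $O(n)$. By Lemma 4, it remains to analyze *DagTransform*.

The formula in D3 is correct because $\Phi_{S\cup C}$ is a product over vertices, and so factors into a part on $I$ and a part on $J$. Step D2 supplies every entry that D3 uses.

Step D1 costs $O^*(4^{0.587n})=O(2.26^n)$. In D2 the inner dimension is $z=2^{|J\setminus C|}$, and
$$\sum_Cz=3^{|J|},\qquad\sum_Cz^{3/8}=\big(1+2^{3/8}\big)^{|J|}\le2.297^{|J|}.$$
By (F2) and Lemma 5, step D2, including the construction of the submatrices, costs
$$O^*\big(2.297^{|J|}\,3^{|I|}+3^{|J|}\,2.488^{|I|}\big).$$
Step D3 costs $O^*(2^{|J|}3^{|I|})$, which is smaller. Both $2.297^{0.413}\,3^{0.587}$ and $3^{0.413}\,2.488^{0.587}$ are less than $2.688$. □

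*Remark 3* (Causal effects). The sequence of arithmetic operations does not depend on the weights. By the theorem of Baur and Strassen (1983), all partial derivatives of $Z_{\rm dag}$ are therefore available at a constant-factor overhead. For nonnegative weights with $Z_{\rm dag}>0$, the posterior probability that $v$ has parent set $P$ is
$$\frac{w_v(P)}{Z_{\rm dag}}\,\frac{\partial Z_{\rm dag}}{\partial w_v(P)}.$$
So $O(2.69^n)$ operations give all these probabilities. They are the mixture weights in the posterior of causal effects used by Pensar et al. (2020).

### Summing over Classes of Bounded Indegree

For CLASS-SUM the function $\Phi_S$ does not factor, since a block can meet both $I$ and $J$. If the blocks are small and $J$ is a small part of $V$, however, the blocks that meet $J$ have a small union. Koivisto (2009) used a related observation to count set partitions. Here it makes the matrix product thin enough for (F3).

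**Theorem 7.** *For every fixed $d$,* CLASS-SUM *with indegree at most $d$ can be solved with $O\big((3-\theta)^n\big)$ operations, where $\theta=\frac1{250(d+1)}$.*

*Proof.* We have $A_S(K)=0$ for $|K|>d+1$, so table (4) costs $O^*(2^n)$ operations. By Lemma 4, it suffices to apply $L$.

Split $V$ into $I$ and $J$ with $|J|=\lfloor\theta n\rfloor$. Define $\Phi'_S(U)$ like $\Phi_S(U)$, but allow only partitions in which every block meets $J$. Put $\Phi'_S(U)=0$ if $U$ meets $S$. Then $\Phi'_S(U)=0$ unless $|U|\le n/250$. The number $z$ of sets of that size is at most $2^{H(1/250)n}\le2^{0.04n}$, where $H$ is the binary entropy.

For these sets $U$ and for $S,T\subseteq V$, put $X[S,U]=\Phi'_S(U)$. Let $Y[U,T]=b(T\cup U)$ if $U\cap T=\emptyset$, and $Y[U,T]=0$ otherwise. Separating the blocks inside $I$ from the others gives
$$(Lb)(S)=\sum_{U'\subseteq I\setminus S}\Phi_S(U')\,(XY)[S,S\cup U']. \tag{5}$$
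There are $2^{|J|}3^{|I|}$ pairs $(S,U')$. Each required value of $\Phi$ or $\Phi'$ follows from values at smaller sets with $O^*(1)$ operations, by choosing the block of the least element. Apart from the entries of $XY$, evaluating (5) thus costs $O^*(2^{|J|}3^{|I|}+2^nz)$.

We need the entries $[S,T]$ with $S\subseteq T$ and $S\cap J=T\cap J$. Split $I$ evenly into $I_1$ and $I_2$. Group the entries by the three sets $S\cap J$, $T\cap I_1$, and $S\cap I_2$. Each group is a full submatrix with $x=2^{|T\cap I_1|}$ rows and $y=2^{|I_2\setminus S|}$ columns.

Let $m=\lceil2^{0.24n}\rceil$, so that $z\le m^{1/6}$. Cut each submatrix into $m\times m$ tiles, padding where necessary. By (F3), the submatrix costs $O\big((x+m)(y+m)m^\eta\big)$ operations. The total over all groups is
$$O\Big(m^\eta\,2^{|J|}\big(3^{|I_1|}+m2^{|I_1|}\big)\big(3^{|I_2|}+m2^{|I_2|}\big)\Big).$$
Both halves have at least $0.498n-1$ elements, and $1.5^{0.498}>2^{0.24}$. The total is therefore $O(m^\eta2^{|J|}3^{|I|})$. Finally, $3(2/3)^\theta<3-\theta$ for $0<\theta\le1/250$, so a sufficiently small $\eta$ gives the claim. □

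## 5 A Lower Bound

The saving in Theorem 7 vanishes as $d$ grows. We show that this is unavoidable unless counting set partitions becomes easier. The reduction packs a partition problem on $N$ elements into only about $N/\log_23$ vertices. It has two steps: scores can simulate any local table, and local tables can encode set partitions.

### From Tables to Scores

**Definition 3.** A table on $n$ vertices is *$C$-local* if it is given by at most $n^C$ triples $(K_i,P_i,c_i)$ such that
$$A_S(K)=\sum_{i:\ K_i=K,\ P_i\subseteq S}c_i .$$
Here $K_i\neq\emptyset$ and $P_i$ are disjoint, $|K_i\cup P_i|\le C$, and $c_i$ is a nonzero integer.

A score cannot give a nonzero weight to a block without doing so for the subsets of that block. We cancel these unwanted subsets using signs, and then remove the signs by interpolation.

**Lemma 8.** *Fix an integer $C\ge1$. The layered sum of a $C$-local table on $n$ vertices can be computed in polynomial time with calls to* CLASS-SUM. *Each call has $n+\lceil\sqrt n\,\rceil$ vertices, indegree at most $3C$, and nonnegative integer local weights.*

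*Proof.* We may assume that $n$ is large. Add a set $W$ of $\lceil\sqrt n\,\rceil$ new vertices, called *markers*.

Consider the pairs $(i,\sigma)$ with $\sigma\in\{-1,1\}^{K_i}$ and $\sigma(K_i)=1$, where $\sigma(K)=\prod_{v\in K}\sigma_v$. There are at most $2^Cn^C$ such pairs. We can therefore give them distinct sets $Q_{i\sigma}\subseteq W$ of size $2C+1$. Put $F_{i\sigma}=Q_{i\sigma}\cup P_i\cup K_i$.

The support of our score consists of all sets of size at most one and all subsets of the sets $F_{i\sigma}$. The indegree is thus at most $3C$. Call $Y$ *active for $(i,\sigma)$* if
$$Q_{i\sigma}\cup P_i\subseteq Y\subseteq F_{i\sigma}.$$
The markers of an active set identify its pair. Hence all its supersets in the support are active for the same pair. With a parameter $t\neq0$, define on the support
$$\psi(Y)=\begin{cases}
t&\text{if $Y$ is a single marker,}\\
2^{1-|K_i|}c_i&\text{if }Y=F_{i\sigma},\\
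t^{-|K_i\setminus Y|}\,\sigma(K_i\cap Y)&\text{if $Y\ne F_{i\sigma}$ is active for }(i,\sigma),\\
1&\text{otherwise.}
\end{cases}$$

Every nonzero local weight $w_v(P)$ is a monomial in $t$ of degree at most one. The degree is one in exactly two cases: $P$ is active, or $v$ is a marker and $P=\emptyset$. In all other cases, $\psi(P)$ has degree at least zero and $\psi(P\cup\{v\})$ has degree at most zero.

For $T\subseteq V$, call a class on $W\cup T$ *leading* if its weight is nonzero and has the largest possible degree, $|W\cup T|$. Let $\bar a(T)$ be the sum of the coefficients of the leading classes. In every member of a leading class, the markers have no parents. So $\bar a(\emptyset)=1$, and for $T\ne\emptyset$ every leading class has a terminal vertex in $T$.

We can thus repeat the proof of Proposition 2 for the leading classes, with $U$ ranging only over subsets of $T$. Taking leading coefficients in Lemma 1 shows that $\bar a$ satisfies (2) for the table
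$$\bar A_S(K)=\text{the coefficient of $t^{|K|}$ in }\sum_{P\subseteq W\cup S}\frac{\psi(P\cup K)}{\psi(P)},$$
where $S,K\subseteq V$.

We claim that $\bar A=A$. By (1), a term has degree $|K|$ exactly when $P$ is active for some $(i,\sigma)$ and $K\subseteq K_i$. Write $P=Q_{i\sigma}\cup P_i\cup R$, where $R\subseteq K_i\setminus K$ and $P_i\cup R\subseteq S$. The coefficient of the term is $\sigma(K)$, multiplied by $2^{1-|K_i|}c_i$ if $R\cup K=K_i$.

Fix $i$ and $R$, and sum over $\sigma$. If $K\ne K_i$, the sum vanishes: flipping one fixed sign in $K$ and one in $K_i\setminus K$ pairs off opposite terms. If $K=K_i$, then $R=\emptyset$, and the $2^{|K_i|-1}$ terms add up to $c_i$. This proves the claim. Hence $\Lambda(A)$ is the coefficient of $t^{|W\cup V|}$ in $Z_{\rm class}$.

To remove the signs, multiply each value of $\psi$ that has a negative coefficient by $-\tau$, for a new parameter $\tau$. Then $Z_{\rm class}$ is a Laurent polynomial in $t$ and $\tau$, with exponents of absolute value $O(n)$. It can be interpolated from $O(n^2)$ evaluations at positive integers, after which we set $\tau=-1$.

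In each evaluation, the nonzero local weights are polynomially many positive rationals. Let $D$ be a common denominator. Replacing $\psi(Y)$ by $D^{|Y|}\psi(Y)$ makes them integers of polynomial length and multiplies $Z_{\rm class}$ by $D^{|W\cup V|}$. □

### From Set Partitions to Tables

We reduce from the following problem, for a fixed $k\ge2$.

**$k$-PARTITION-SUM**
*Input:* A set $\Omega$ of $N=kp$ elements, and integer-valued functions $f_1,\dots,f_p$ on its $k$-subsets.
*Output:* The sum $\Pi$ of $\prod_jf_j(F_j)$ over the ordered partitions $(F_1,\dots,F_p)$ of $\Omega$ into $k$-sets.

We apply inclusion–exclusion to a part of $\Omega$. Similar self-reductions are known for the permanent (Björklund, Kaski, and Williams 2019). The saving in vertices comes from using them twice. The choice of the first layer, one third of the vertices, selects a term of the inclusion–exclusion sum. Whichever vertices remain then represent the other elements of $\Omega$.

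**Lemma 9.** *Fix $k,g\ge2$ and let $h=\lfloor\log_2\binom{3g-1}{g-1}\rfloor$. There is a constant $C$ such that, for large $N$, an instance of $k$-PARTITION-SUM can be transformed in polynomial time into a $C$-local table $A$ on*
$$n=3g\left\lceil\frac{N+p}{h+2g}\right\rceil$$
*vertices with $\Lambda(A)=(-1)^n\,\Pi$.*

*Proof.* Let $m=n/(3g)$. Regard the indices $1,\dots,p$ as further elements, called *tags*. Since $1\le h\le3g$ and $N\ge2p$, we have $p\le2gm\le N+p$ for large $N$. Split $\Omega$ into $\Omega_0$ and $\Omega_1$ with $|\Omega_1|+p=2gm$. Then $|\Omega_0|\le hm$.

A collection of $p$ sets of size $k$ partitions $\Omega$ if it covers $\Omega$. So inclusion–exclusion gives
$$\Pi=\sum_{X\subseteq\Omega_0}(-1)^{|X|}\,\Pi_X. \tag{6}$$
Here $\Pi_X$ sums $\prod_jf_j(F_j)$ over the tuples of $k$-sets that avoid $X$ and cover each element of $\Omega_1$ exactly once.

Form $m$ *groups*, indexed modulo $m$. Give each group exactly $2g$ members of $\Omega_1\cup\{1,\dots,p\}$, called its *slots*, and at most $h$ elements of $\Omega_0$. Group $i$ also receives a set $V_i$ of $3g$ vertices, one of them distinguished.

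To each subset $X_i$ of the group's elements of $\Omega_0$, assign a different $g$-subset of $V_i$ that contains the distinguished vertex. The choice of $h$ makes this possible. Call the assigned set the *code* of $X_i$. For each code, fix a bijection from the slots of the group to the $2g$ vertices of $V_i$ outside the code.

Let $A_S(K)$ be the sum of the following terms.

- *Opening terms.* For each group $i$ and each $X_i$, add $(-1)^{|X_i|}$ if $K$ is the code of $X_i$ and $S$ is disjoint from $V_i\cup V_{i+1}$.
- *Closing terms.* For each tag $j$ and $k$-set $F$, let $G$ be the set of groups that received $j$ or an element of $F$. Add $f_j(F)$ if all of the following hold:
  1. $S\cap V_i$ and $S\cap V_{i+1}$ are codes for every $i\in G$;
  2. $F$ avoids the sets $X_i$ encoded by $S\cap V_i$, for $i\in G$;
  3. $K$ is the set of vertices that these codes assign to the slots in $\{j\}\cup(F\cap\Omega_1)$.

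There are $O(N^{k+1})$ terms. Each involves at most $2(k+1)$ groups, which contain $K$, and depends on $S$ only through those groups. For each possible $K$, Möbius inversion writes the term as an integer combination of a constant number of indicators $[P\subseteq S]$, with $P$ in those groups and disjoint from $K$. The table is therefore $C$-local with $C=6g(k+1)$.

Expand (3) by choosing the layers, the blocks in each layer, and one term for each block. Consider a nonzero product in this expansion, and fix a group $i$.

At the first layer that meets $V_i$, the set $S\cap V_i$ is empty. So the blocks that meet $V_i$ in this layer use opening terms. Any two codes of the group intersect, so there is exactly one such block. At the next layer that meets $V_i$, only closing terms can be used on $V_i$. Afterwards $|S\cap V_i|>g$, and no further block can meet $V_i$. Thus $V_i$ lies in exactly two layers, say numbers $\alpha_i<\beta_i$.

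The condition on $V_{i+1}$ gives $\alpha_i\le\alpha_{i+1}$ for the opening term and $\beta_i\le\beta_{i+1}$ for a closing term. As the indices are cyclic, all $\alpha_i$ are equal and all $\beta_i$ are equal. Hence there are exactly two layers.

The first layer is a union $S$ of one code from each group. It encodes a set $X\subseteq\Omega_0$, every $X$ arises once, and $\Phi_\emptyset(S)=(-1)^{|X|}$. The second layer represents the slots bijectively. Partitioning it into blocks with closing terms amounts to choosing one set $F_j$ for each tag, so that the sets avoid $X$ and cover each element of $\Omega_1$ once. Thus $\Phi_S(V\setminus S)=\Pi_X$. Equations (3) and (6) give the claim. □

### The Main Reduction

**Theorem 10.** *Let $c>1$. Suppose that for every fixed $d$,* CLASS-SUM *with indegree at most $d$ and nonnegative integer local weights can be solved in time $O^*(c^n)$. Then, for every $c'>c^{\log_32}$, the following can be computed in time $O^*\big((c')^N\big)$:*

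*(i) the permanent of an $N\times N$ integer matrix;*

*(ii) for every fixed $s$, the minimum number of sets needed to cover $N$ elements, chosen from a given family of sets of size at most $s$.*

*Proof.* By Stirling's formula, $(h+2g)/(3g)\to\log_23$ as $g\to\infty$. So we can fix $g$ and $k_0\ge2$ such that
$$c^{(1+1/k)\,3g/(h+2g)}<c'\qquad\text{for all }k\ge k_0 .$$
Lemmas 8 and 9 reduce $k$-PARTITION-SUM to polynomially many instances of CLASS-SUM of bounded indegree. Each has $(1+1/k)\frac{3g}{h+2g}N+O(\sqrt N)$ vertices. Hence $k$-PARTITION-SUM can be solved in time $O^*\big((c')^N\big)$ for every fixed $k\ge k_0$.

For (i), append an identity block so that $k$ divides $N$, and split the rows into groups of $k$. Let $f_j(F)$ be the permanent of the submatrix with the $j$th group of rows and the columns $F$. By Laplace expansion, $\Pi$ is the permanent of the matrix.

For (ii), we merge sets into larger ones, as Cygan et al. (2016) do. Assume that a cover exists, and let $k\ge k_0$ be a multiple of $s!$. Let $\kappa(F)$ be the minimum number of given sets needed to cover $F$. For $F$ of bounded size, this is computable in polynomial time.

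An optimal cover yields a partition of the universe into equally many parts, each contained in a given set. Merge parts of equal size into $k$-sets for as long as possible. Fewer than $sk$ elements remain. The optimum is therefore the minimum of $\kappa(R)+\sum_j\kappa(F_j)$, over all sets $R$ with $|R|<sk$ and all partitions of the other elements into $k$-sets $F_j$.

There are polynomially many choices of $R$. For each with $k$ dividing $N-|R|$, solve $k$-PARTITION-SUM on the other elements with $f_j(F)=B^{k-\kappa(F)}$, where $B=N!+1$. There are fewer than $B$ ordered partitions. So the position of the leading digit of $\Pi$ in base $B$ determines the minimum of $\sum_j\kappa(F_j)$. □

The *Set Cover Conjecture* (Cygan et al. 2016) asserts that no $c'<2$ works in (ii) for all $s$. Let $c_d$ be the infimum of the bases $c$ for which CLASS-SUM, with indegree at most $d$ and nonnegative integer local weights, can be solved in time $O^*(c^n)$.

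**Corollary 11.** *We have $c_d<3$ for every $d$. If the Set Cover Conjecture holds, then $c_d\to3$. Moreover, $c_d>2.69$ for all large $d$, unless both problems of Theorem 10 can be solved in time $O^*(1.87^N)$.*

*Proof.* The first claim follows from Theorem 7 and Remark 2. The sequence $c_d$ is nondecreasing, so the others follow from Theorem 10. Indeed, $c^{\log_32}<2$ for $c<3$, and $c^{\log_32}<1.87$ for $c$ slightly above $2.69$. □

## 6 Concluding Remarks

We have compared two exact sums that differ only in whether each Markov equivalence class is weighted by its size. The sum over DAGs takes $O(2.69^n)$ operations. The sum over classes takes $O^*(3^n)$, and the base 3 is optimal under the Set Cover Conjecture. The difference has a combinatorial source. The sinks of a DAG are pairwise nonadjacent, whereas the terminal vertices of a class form cliques, and summing over those cliques is a set partition problem.

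The hypothesis behind the tight bound deserves a caveat. The Set Cover Conjecture is incompatible with Strassen's asymptotic rank conjecture (Björklund and Kaski 2024), which would give bounded-size set cover any base above $3/2^{2/3}\approx1.89$ (Pratt 2024). The separation of the two sums is more robust: closing it would require the base 1.87, which is lower still.

Our results concern worst-case exact computation. Theorems 6 and 7 rely on matrix multiplication algorithms with large constants, and we have not implemented them. The hard scores of Section 5 are built for the reduction; we do not show that they arise as marginal likelihoods of a data set. The reduction also uses exact values, and so gives no lower bound for approximation or sampling.

Two questions stand out. Can DAG-SUM be solved with $2^{n+o(n)}$ operations? And what is the best base for CLASS-SUM at the small indegrees used in practice?
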